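# Orthonormal Bases of Low Spoc on Graphs without Fast Fourier Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast multiscale transforms on graphs are usually built on orthonormal bases whose vectors take few values. Zheng, Zhou, Wang and Zhuang call the number of distinct non-zero values of a vector its *spoc*. They state that the Fourier transform for any basis adapted to a coarse-grained chain costs at most a constant times the total spoc. We ask how expensive a basis of given spoc can be, and show that this bound fails by a power of the graph size $N$. Consider any chain whose first coarsening removes a fixed fraction of the vertices. For each $6\le s\le\sqrt N$ it has an adapted basis of spoc at most $s$ whose Fourier transform needs $\Omega((Ns)^{4/3}/\log^5N)$ operations, with no restriction on coefficients or depth. At $s=\sqrt N$ this is optimal up to logarithms. Spoc four already allows cost $N^{8/7-o(1)}$, and so does spoc three if no chain is imposed. As a by-product we obtain $2^{n^{8/7-o(1)}}$ inequivalent signed graphs on $n$ vertices with only two eigenvalues. We also give a condition under which the total spoc does bound the cost.

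**Keywords:** Graphs, Coarse-grained chain, Spoc, Haar basis, Fast Fourier transforms, Arithmetic lower bounds, Integer tight frames, Hyperovals, Signed graphs

## 1 Introduction

A signal on a large network can be processed in a transform domain only if the transform is cheap. An arbitrary orthonormal basis on $N$ vertices costs about $N^2$ operations per signal, while a Haar basis on a cluster tree costs $\mathcal O(N)$. It is therefore useful to know which features of a basis are responsible for its speed.

In their construction of decimated framelets, Zheng et al. (2022) single out one such feature. For a vector $\boldsymbol u$ on a graph $\mathcal G$, they write $\mathrm{spoc}(\boldsymbol u)$ for the number of its distinct non-zero values. The theorem in their Section 6.1 asserts that every global orthonormal basis $\{\boldsymbol u_\ell\}_{\ell=1}^N$ for a coarse-grained chain satisfies

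$$
\mathrm{flop}^*(\mathrm{DFT}_{\mathcal G}),\ \mathrm{flop}^*(\mathrm{ADFT}_{\mathcal G})=\mathcal O\Big(\sum_{\ell=1}^N\mathrm{spoc}(\boldsymbol u_\ell)\Big). \tag{1}
$$

The two quantities on the left are the least numbers of operations for the discrete Fourier transform and its adjoint.

By distributivity, the total spoc bounds the number of multiplications. The argument for (1), however, omits the additions that sum a signal over the level sets of each $\boldsymbol u_\ell$. This gap does not decide whether (1) is true. Orthogonality imposes about $N^2/2$ exact equations on a matrix with few values in each row, and the familiar solutions, such as the Haar, Walsh and Paley matrices, all have nearly linear-time transforms. This leads to our question.

> *Do orthogonality and low spoc together force a nearly linear-time Fourier transform?*

The answer is no. The proof has three steps.

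1. An integer matrix $X$ with $XX^\top=RI$ gives an orthogonal matrix $I-\frac2RX^\top X$. Its rows take few values if the columns of $X$ have few inner products.
2. We construct very large families of such $X$. A sparse support pattern limits the inner products of the columns. It still leaves enough freedom to make the rows orthogonal in many ways.
3. There are too few short programs for all these matrices. We place a hard one in the finest detail space of the chain.

The results are the following, stated for chains whose first coarsening removes a fixed fraction of the vertices.

- (i) There are global orthonormal bases of spoc at most $4$ with cost $\Omega(N^{8/7}/\log^{15/7}N)$, and of spoc at most $6$ with cost $\Omega(N^{4/3}/\log^2N)$ (Theorem 13).
- (ii) For $6\le s\le \sqrt N$, spoc $s$ allows cost $\Omega((Ns)^{4/3}/\log^5N)$ (Theorem 13). Hence bases of spoc $\sqrt N$ can be as expensive as arbitrary bases, up to logarithms.
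- (iii) For infinitely many $n$, there are $2^{\Omega((n/\log n)^{8/7})}$ inequivalent signed graphs of order $n$ with exactly two eigenvalues (Corollary 10).
- (iv) The bound (1) holds if all non-zero level sets are intervals in one ordering of the vertices (Proposition 14). In particular, the Haar transforms used in the experiments of Zheng et al. (2022) remain fast.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 reduces the problem to counting integer tight frames, and Section 5 constructs the frames. Section 6 proves the complexity bounds. Section 7 gives a small example, and Section 8 describes what remains open.

## 2 Related Work

**Haar bases on trees.** Unbalanced Haar systems were studied by Girardi and Sweldens (1997). Gavish et al. (2010) and Chui et al. (2015) developed versions for data on trees and graphs, and Li et al. (2020) used fast Haar transforms in graph neural networks. Recent constructions include those of Burchard (2026) and Fang and Zhuang (2026). These works give algorithms for particular systems.

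**Lower bounds for linear transforms.** The Walsh basis has spoc at most two. It needs $\Omega(N\log N)$ operations in restricted models: with bounded coefficients for the unnormalized matrix (Morgenstern, 1973), or with unitary gates (Ailon, 2013). Such bounds do not decide (1), which concerns all algorithms. Indeed, a recent preprint (OpenAI, 2026) computes the classical DFT in $o(N\log N)$ operations with unrestricted coefficients. For unrestricted algorithms, counting shows that most matrices over a finite alphabet are hard (Savage, 1974; Jukna and Sergeev, 2013). We use the zero-pattern argument of Rónyai et al. (2001) for this standard step. The difficulty is to find enough *orthogonal* matrices with few values.

**Orthogonal matrices and frames with few values.** Ferber et al. (2018) bound the number of Hadamard matrices from above. We know of no lower bound of the form $2^{n^{1+c}}$ for that number. Wide sign matrices with orthogonal rows were counted by de Launey and Levin (2010) and Davis (2026), but these counts give no completion to a basis of bounded spoc. Casazza et al. (2013) study integer frames. Belardo et al. (2018, Problem 3.9) ask for a description of the signed graphs with two eigenvalues; see Ramezani (2019) for constructions. We are not aware of an earlier family of $2^{n^{1+c}}$ such graphs, or of that many orthogonal matrices whose entries have a common polynomially bounded denominator and take boundedly many values per row.

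**Most related works.** The notion of spoc, the setting and the claim (1) come from Zheng et al. (2022). Combining an incidence matrix with the rows of a Hadamard matrix, as in Section 5.2, is the idea behind Steiner equiangular tight frames (Goethals and Seidel, 1970; Fickus et al., 2012). Fickus et al. (2016) used hyperovals to build such frames, with a different incidence structure. Section 5.1 joins the pigeonhole proof of Siegel's lemma to a theorem of Frankl and Wilson (1981). The randomized binary digits of Section 5.3 are borrowed from lattice cryptography (Micciancio and Peikert, 2012; Alperin-Sheriff and Peikert, 2014).

## 3 Preliminaries

Logarithms are to base two. The letter $c$ denotes a positive absolute constant that may change between occurrences. We write $[m]=\{1,\dots,m\}$, and $\boldsymbol 1_A$ for the indicator of a set $A$.

### 3.1 Chains, Bases and Spoc

Let $\mathcal G$ have vertex set $V$ with $|V|=N$. A *coarse-grained chain* $\mathcal G_{J\to J_0}$, with $J>J_0$, supplies partitions $V_J,\dots,V_{J_0}$ of $V$ into *clusters*. The partition $V_J$ consists of singletons, and $V_j$ refines $V_{j-1}$. Put $N_j=|V_j|$. The edges play no further role.

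**Definition 1.** An orthonormal basis $\{\boldsymbol u_\ell\}_{\ell=1}^N$ of $\mathbb C^V$ is a *global orthonormal basis* for the chain if $\boldsymbol u_1$ is constant and $\boldsymbol u_\ell$ is constant on each cluster of $V_j$ whenever $\ell\le N_j$. The *spoc* of the basis is $\max_\ell\mathrm{spoc}(\boldsymbol u_\ell)$.

This is the input condition of the DFT algorithms of Zheng et al. (2022). The DFT sends $\boldsymbol f$ to $(\langle\boldsymbol f,\boldsymbol u_\ell\rangle)_\ell$, and the ADFT sends $(c_\ell)_\ell$ to $\sum_\ell c_\ell\boldsymbol u_\ell$.

### 3.2 Computational Cost

We take $\mathrm{flop}^*$ to be the least length of a straight-line program with operations $+,-,\times,\div$. Complex constants are free, and the program may be designed for the given basis.

A *linear program* starts from the inputs and $0$. Each of its gates forms $\alpha y+\beta z$ from two earlier values, with arbitrary $\alpha,\beta\in\mathbb C$. Let $\mathrm{lin}(U)$ be the least number of gates that compute $\boldsymbol z\mapsto U\boldsymbol z$. Then

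$$
\mathrm{lin}(U)\le\mathrm{flop}^*(U). \tag{2}
$$

To see this standard fact, differentiate a straight-line program at a point where no divisor vanishes. The differential of each result is a linear combination of the differentials of its two arguments, and constants have differential zero.

### 3.3 Combinatorial Tools

We use two published results.

- **Frankl and Wilson (1981).** Let $p$ be prime. A family of $(2p-1)$-subsets of a $4p$-set, no two of which meet in exactly $p-1$ elements, has at most $\binom{4p}{p-1}$ members.
- **Hoeffding (1963).** If $Y$ is a sum of at most $r$ independent variables with values in $[-1,1]$, then $\Pr(|Y-\mathbb EY|\ge h)\le2e^{-h^2/(2r)}$.

For $q$ a power of two, let $\mathcal P_q$ be the set of polynomials $f=f_0+f_1z+f_2z^2$ over $\mathbb F_q$. Put $\Omega_q=\mathbb F_q\cup\{\infty_1,\infty_2\}$, and define $f(\infty_1)=f_1$ and $f(\infty_2)=f_2$. The next lemma is the classical hyperoval property.

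**Lemma 2.** *Two distinct members of $\mathcal P_q$ agree at exactly zero or two points of $\Omega_q$. For $r\le3$, exactly $q^{3-r}$ members take prescribed values at $r$ given points.*

*Proof.* Let $f\neq0$ be the difference of two members.

- If $f_1=f_2=0$, its zeros are $\infty_1$ and $\infty_2$.
- If exactly one of $f_1,f_2$ vanishes, it has one infinite zero and one zero in $\mathbb F_q$, because squaring is bijective.
- If $f_1f_2\ne0$, its zeros lie in $\mathbb F_q$, number at most two, and are paired by $x\mapsto x+f_1/f_2$.

Evaluation at three points is therefore an injective linear map $\mathcal P_q\to\mathbb F_q^3$, hence a bijection. This gives the second statement. ∎

For $a=(x,y)\in\Omega_q\times\mathbb F_q$ we write $S_a=\{f\in\mathcal P_q:f(x)=y\}$. Thus $|S_a|=q^2$, and $|S_a\cap S_b|\le q$ for $a\ne b$.

## 4 From Integer Tight Frames to Bases on $\mathcal G$

In this section we show that a large family of integer tight frames yields an expensive global orthonormal basis.

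### 4.1 Reflections and Counting

**Definition 3.** For a positive integer $R$, an *$R$-frame of length $n$* is an integer matrix $X$ with $n$ columns such that $XX^\top=RI$. Its *Gram matrix* is $X^\top X$, and its *reflection* is

$$
U_X=I-\tfrac2RX^\top X .
$$

Since $X^\top X/R$ is an orthogonal projection, $U_X$ is symmetric and orthogonal. Its entries lie in $A_R=\{k/R:k\in\mathbb Z,\ |k|\le R\}$. A frame can be lengthened by adding zero columns.

**Lemma 4.** *Let $n\ge3$, $R\le n^8$ and $B>35n\log n$. If a family of $R$-frames of length $n$ has at least $2^B$ distinct Gram matrices, then some member $X$ satisfies*

$$
\mathrm{lin}(U_X)\ge \frac{B}{35\log n}.
$$

*Proof.* Let $\mathcal U$ be the set of reflections of the family, and let $S=\max\{n,\max_{U\in\mathcal U}\mathrm{lin}(U)\}$. Then $S\le n^2$. After adding unused gates, every $U\in\mathcal U$ has a linear program with exactly $S$ gates.

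The *wiring* of a program lists the two arguments of each gate and the positions of the $n$ outputs. There are at most $(n+S+1)^{2S+n}\le n^{9S}$ wirings.

Fix a wiring. The $(j,k)$ entry of the matrix it computes is a polynomial $p_{jk}$ of degree at most $S$ in the $2S$ gate coefficients. For each $U\in\mathcal U$ computable with this wiring, choose a coefficient vector $\zeta_U$ that computes it, and put

$$
F_U=\prod_{j,k}\ \prod_{\alpha\in A_R\setminus\{U_{jk}\}}(p_{jk}-\alpha).
$$

Then $F_U(\zeta_{U'})\ne0$ if and only if $U=U'$, so the $F_U$ are linearly independent. Their degrees are at most $2Rn^2S\le2n^{12}$. Hence there are at most $(2n^{12}+1)^{2S}\le n^{26S}$ of them.

It follows that $2^B\le n^{35S}$, that is, $S\ge B/(35\log n)$. This exceeds $n$, so $S=\mathrm{lin}(U)$ for some $U\in\mathcal U$. ∎

### 4.2 Embedding in a Coarse-grained Chain

**Proposition 5.** *Let $M=N-N_{J-1}\ge1$ and $n=\lceil M/2\rceil$. Let $U$ be a real symmetric orthogonal $n\times n$ matrix with at most $r$ distinct non-zero absolute values in each row. Then the chain has a real global orthonormal basis of spoc at most $2r$ such that*

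$$
\min\{\mathrm{flop}^*(\mathrm{DFT}_{\mathcal G}),\mathrm{flop}^*(\mathrm{ADFT}_{\mathcal G})\}\ge\mathrm{lin}(U)-n .
$$

*Proof.* A cluster $C\in V_{J-1}$ contains at least $(|C|-1)/2$ disjoint pairs. We can therefore choose $n$ disjoint pairs $\{v_k,v_k'\}$, each inside a cluster of $V_{J-1}$.

Consider $V$, the clusters of all levels and these pairs. Any two of these sets are nested or disjoint. Extend them to a maximal family of non-empty sets with this property. The result is the node set of a binary tree whose leaves are the singletons.

To an internal node with children $A,B$, attach the normalization of $\boldsymbol 1_A/|A|-\boldsymbol 1_B/|B|$. Together with the constant vector, these vectors form an unbalanced Haar basis, of spoc at most two.

Exactly $N_j-1$ nodes strictly contain a cluster of $V_j$, and their vectors are constant on all clusters of $V_j$. These sets of nodes increase with $j$, so the basis can be ordered to satisfy Definition 1. Up to sign, the pair $\{v_k,v_k'\}$ carries the vector

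$$
\boldsymbol h_k=(\boldsymbol 1_{\{v_k\}}-\boldsymbol 1_{\{v_k'\}})/\sqrt2,
$$

and its index exceeds $N_{J-1}$.

Replace $\boldsymbol h_1,\dots,\boldsymbol h_n$ by the vectors $\sum_kU_{jk}\boldsymbol h_k$, $j\in[n]$. The basis is still orthonormal and global. The $j$th new vector has its non-zero values among $\pm U_{jk}/\sqrt2$, so its spoc is at most $2r$.

In the DFT, set all inputs outside $\{v_1,\dots,v_n\}$ to zero and read the coefficients of the new vectors. This computes $U/\sqrt2$. In the ADFT, set all other coefficients to zero and read the outputs at $v_1,\dots,v_n$. This computes $U^\top/\sqrt2=U/\sqrt2$. Rescaling takes $n$ gates, and (2) completes the proof. ∎

## 5 Construction of Frames with Few Inner Products

We now construct three large families of frames. In the first, the off-diagonal Gram entries take five values. In the second they take three. In the third, the number of values is a parameter.

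### 5.1 Frames with Five Inner Products

**Proposition 6.** *For all large $n$ there are an integer $R\le n$ and a family of $R$-frames of length $n$ with at least $2^{cn^{4/3}/\log n}$ distinct Gram matrices, all of whose off-diagonal entries lie in $\{0,\pm1,\pm2\}$.*

*Proof.* Let $q$ be the largest power of two with $2q^3\le n$. By Bertrand's postulate there is a prime $p$ with $q^2/8<p\le q^2/4$. Choose $D\subset\mathbb F_q$ of size

$$
k=\Big\lfloor\frac q{50\log(2q+1)}\Big\rfloor .
$$

The rows are indexed by the $m=kq$ elements $a\in D\times\mathbb F_q$, taken in any order. We choose them one at a time. Each row $\boldsymbol x_a\in\{0,\pm1\}^{\mathcal P_q}$ must be supported in $S_a$, have exactly $2p$ non-zero entries, and be orthogonal to the earlier rows. We claim that there are always at least $2^{q^2/50}$ choices.

Fix a $4p$-subset of $S_a$. Classify its $(2p-1)$-subsets $A$ by the numbers $\langle\boldsymbol 1_A,\boldsymbol x_b\rangle$, where $b$ runs over the earlier rows. Each number is an integer in $[-q,q]$, so there are at most $(2q+1)^m\le2^{q^2/50}$ classes. Some class $\mathcal F$ therefore has

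$$
|\mathcal F|\ge2^{-q^2/50}\binom{4p}{2p-1}.
$$

Join $A,B\in\mathcal F$ when $|A\cap B|=p-1$, and let $\Delta$ be the maximum degree of this graph. It has an independent set of size at least $|\mathcal F|/(\Delta+1)$. The Frankl–Wilson theorem thus gives $\Delta+1\ge|\mathcal F|/\binom{4p}{p-1}$. Moreover,

$$
\frac{\binom{4p}{2p-1}}{\binom{4p}{p-1}}=\prod_{i=p}^{2p-1}\frac{4p-i+1}{i}\ge\Big(\frac53\Big)^{p/2}\ge2^{p/3}\ge2^{q^2/24},
$$

because all factors exceed $1$ and those with $i\le3p/2$ exceed $5/3$. Since $\frac1{24}>\frac2{50}$, we get $\Delta\ge2^{q^2/50}$ for large $q$.

Let $A$ have degree $\Delta$. As $B$ runs over its neighbours, the vectors $\boldsymbol 1_A-\boldsymbol 1_B$ are distinct. Each has $2p$ non-zero entries and is orthogonal to the earlier rows. This proves the claim.

We obtain at least $2^{mq^2/50}$ matrices $Y$ with $YY^\top=2pI$. Put $X=[\,Y\ \ I_m\,]$ and pad it to length $n$. This is a $(2p+1)$-frame. Its Gram matrix contains $Y$ as a submatrix, so different $Y$ give different Gram matrices.

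By Lemma 2, the supports of two distinct columns of $X$ share at most two rows. Their inner product therefore lies in $\{0,\pm1,\pm2\}$. Finally, $mq^2\ge cq^4/\log q\ge cn^{4/3}/\log n$. ∎

### 5.2 Frames with Three Inner Products

To remove the values $\pm1$, we use every point of $\Omega_q$ and give every incidence a sign. Differences of indicators are then unsuitable, because they have zero entries. We obtain orthogonality from a subfield instead.

Let $K$ be a large power of two and $q=K^2$. Let $k$ be the power of two with

$$
\frac K{8\log K}<k\le \frac K{4\log K},
$$

and put $T=q/k$. Fix an additive subgroup $E\subset\mathbb F_K$ of order $k$. Let its cosets in $\mathbb F_q$ be $s_i+E$ for $0\le i<T$, with $s_0=0$. Partition $\Omega_q$ into

$$
D_0=E\cup\{\infty_1,\infty_2\},\qquad D_i=s_i+E\quad(1\le i<T).
$$

An *orthogonal signing* of $D\subset\Omega_q$ is a matrix $Z$ with rows indexed by $a\in D\times\mathbb F_q$ and columns by $\mathcal P_q$, subject to two conditions. Row $a$ has entries $\pm1$ on $S_a$ and $0$ elsewhere, and $ZZ^\top=q^2I$.

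**Lemma 7.** *Each $D_i$ has at least $2^{|D_i|q^3/2}$ orthogonal signings.*

*Proof.* The substitution $z\mapsto z+s_i$ permutes $\mathcal P_q$. It therefore suffices to treat $D=E$ and $D=D_0$, both of which lie in $\Omega_K$. Put $d=|D|\le k+2$.

For a function $\sigma:D\times\mathcal P_K\to\{\pm1\}$, define its *profile* by

$$
\Gamma_\sigma(x,y;x',y')=\sum_{\substack{\lambda\in\mathcal P_K\\ \lambda(x)=y,\ \lambda(x')=y'}}\sigma(x,\lambda)\sigma(x',\lambda),
$$

where $x\ne x'$ lie in $D$ and $y,y'\in\mathbb F_K$. Each entry is a sum of $K$ signs. Since $(d-1)\log(K+1)\le K$, the number of profiles is at most

$$
(K+1)^{\binom d2K^2}\le2^{dK^3/2}.
$$

There are $2^{dK^3}$ functions $\sigma$. Hence some set $\Sigma$ of at least $2^{dK^3/2}$ of them shares one profile $\Gamma$.

Fix $\theta\in\mathbb F_q\setminus\mathbb F_K$ and $x_*\in\mathbb F_K\setminus E$. As $d\le K$, we can choose distinct additive characters $\chi_x:\mathbb F_K\to\{\pm1\}$ for $x\in D$. Every $f\in\mathcal P_q$ is uniquely of the form $\gamma+\theta\lambda$ with $\gamma,\lambda\in\mathcal P_K$, and $f(x)=\gamma(x)+\theta\lambda(x)$ for $x\in\Omega_K$.

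For each $\gamma\in\mathcal P_K$, choose any $\sigma_\gamma\in\Sigma$. Define the non-zero entries of $Z$ by

$$
Z_{(x,f(x)),\,f}=\chi_x(\gamma(x_*))\,\sigma_\gamma(x,\lambda),\qquad f=\gamma+\theta\lambda .
$$

Distinct rows with the same $x$ have disjoint supports. For $x\ne x'$, consider the rows $(x,y_0+\theta y_1)$ and $(x',y_0'+\theta y_1')$. Summing over $\lambda$ first shows that their inner product is

$$
\Gamma(x,y_1;x',y_1')\sum_{\gamma:\ \gamma(x)=y_0,\ \gamma(x')=y_0'}\chi_x(\gamma(x_*))\,\chi_{x'}(\gamma(x_*)).
$$

By Lemma 2, $\gamma(x_*)$ runs exactly once through $\mathbb F_K$ in this sum, so the sum vanishes. Thus $Z$ is an orthogonal signing. Different choices of $(\sigma_\gamma)$ give different $Z$, and there are $|\Sigma|^{K^3}\ge2^{dq^3/2}$ choices. ∎

**Lemma 8.** *An orthogonal signing $Z$ of $D_i$ is determined by $Z^\top Z$ up to the signs of its rows.*

*Proof.* The matrix $Z^\top Z$ determines the row space of $Z$. It suffices to show that the only vectors of this space supported in $S_a$ are the multiples of the row $\boldsymbol z_a$.

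Let $a=(x,y)$, and let $\boldsymbol v$ be such a vector with $\boldsymbol v\perp\boldsymbol z_a$. For each $x'\ne x$, the sets $S_a\cap S_{(x',y')}$ partition $S_a$ into sets of size $q$. Parseval's identity and the Cauchy–Schwarz inequality give

$$
q^2\|\boldsymbol v\|^2=\sum_{x'\in D_i\setminus\{x\}}\ \sum_{y'\in\mathbb F_q}\langle\boldsymbol v,\boldsymbol z_{(x',y')}\rangle^2\le(k+1)\,q\,\|\boldsymbol v\|^2 .
$$

Since $k+1<q$, we have $\boldsymbol v=0$. ∎

**Proposition 9.** *For all large $n$ there are an integer $R\le n$ and a family of $R$-frames of length $n$ with at least $2^{c(n/\log n)^{8/7}}$ distinct Gram matrices, all of whose off-diagonal entries lie in $\{0,\pm2\}$.*

*Proof.* Let $\boldsymbol r_0,\dots,\boldsymbol r_{T-1}$ be the rows of the Sylvester Hadamard matrix of order $T$, with $\boldsymbol r_0=(1,\dots,1)$. Choose an orthogonal signing $Z_i$ of each $D_i$. Stack the Kronecker products $Z_i\otimes\boldsymbol r_i$ to form $X$. Then $X$ has $Tq^3$ columns $(f,t)$, and

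$$
XX^\top=Tq^2I,\qquad X^\top X=\sum_iZ_i^\top Z_i\otimes\boldsymbol r_i^\top\boldsymbol r_i .
$$

If $f\ne f'$, Lemma 2 shows that the inner product of the columns $(f,t)$ and $(f',t')$ is a sum of zero or two signs. If $f=f'$, it equals

$$
\sum_i|D_i|\,\boldsymbol r_i(t)\boldsymbol r_i(t')=q\,\delta_{t,t'}+2 .
$$

So the Gram matrix has diagonal $q+2$ and off-diagonal entries in $\{0,\pm2\}$.

The Gram matrix determines each $Z_i^\top Z_i$, because

$$
(I\otimes\boldsymbol r_i)\,X^\top X\,(I\otimes\boldsymbol r_i^\top)=T^2Z_i^\top Z_i .
$$

By Lemmas 7 and 8, the number of Gram matrices is at least

$$
2^{(q+2)q^3/2-(q+2)q}\ge2^{K^8/2}. \tag{3}
$$

The length of $X$ is $Tq^3=K^8/k<8K^7\log K$. Given $n$, take the largest $K$ with $8K^7\log K\le n$ and pad with zero columns. Then $K^8\ge c(n/\log n)^{8/7}$. ∎

A *signed graph* is given by a symmetric $\{0,\pm1\}$ matrix with zero diagonal. Two signed graphs are *equivalent* if their matrices are conjugate by a signed permutation matrix.

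**Corollary 10.** *For infinitely many $n$ there are at least $2^{c(n/\log n)^{8/7}}$ inequivalent signed graphs on $n$ vertices that share one spectrum with exactly two distinct eigenvalues.*

*Proof.* Take $n=Tq^3$ and the unpadded frames above. Each has rank $q(q+2)<n$. The matrix $\frac12(X^\top X-(q+2)I)$ is a signed graph with eigenvalues $(Tq^2-q-2)/2$ and $-(q+2)/2$. An equivalence class has at most $2^nn!$ members, so the claim follows from (3). ∎

### 5.3 Frames with a Growing Number of Inner Products

When more values are allowed, the supports of the columns may overlap more. Random signs keep an overlap of size $t$ to about $\sqrt t$ values, provided that making the rows orthogonal does not bias the signs. We achieve this by writing each correction in many more binary digits than it needs.

**Proposition 11.** *Let $m$ be large, and let $g$ be a positive integer with $t:=m/g^2\ge\log m$. There are an integer $R\le m^8$ and a family of $R$-frames of a common length at most $16mg\log m$, with at least $2^{\binom m2-1}$ distinct Gram matrices. Every row of each reflection takes at most $200\sqrt t\,\log^{3/2}m$ values.*

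*Proof.* Put $L=\lceil3\log m\rceil$ and $\mathcal I=\{*,0,1,\dots,L\}$. Let $w_*=0$, and $w_i=2^i$ for $0\le i\le L$.

**Step 1: supports.** For $1\le a<b\le m$, choose a colour $\kappa(a,b)\in[g]$. For $e\in[g]$ put

$$
B(a,e)=\{b>a:\kappa(a,b)=e\}.
$$

We can arrange that

$$
|B(a,e)\cap B(a',e')|\le6t\qquad\text{for all }a\ne a'\text{ and all }e,e'. \tag{4}
$$

Indeed, for independent uniform colours the intersection size is binomial with mean at most $t$. By the standard binomial tail bound, it exceeds $6t$ with probability at most $2^{-6t}\le m^{-6}$. There are at most $m^2g^2\le m^3$ conditions. Fix a colouring that satisfies (4).

We build a matrix $Y$ with rows $\boldsymbol y_1,\dots,\boldsymbol y_m$ and columns $(a,e,i)\in[m]\times[g]\times\mathcal I$. Column $(a,e,i)$ has entry $w_i$ in row $a$, a digit $d_i(a,b)\in\{0,\pm1\}$ in each row $b\in B(a,e)$, and zeros elsewhere. For $a<b$ we then have

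$$
\langle\boldsymbol y_a,\boldsymbol y_b\rangle=\sum_{i=0}^L2^id_i(a,b)-\tau(a,b), \tag{5}
$$

where

$$
\tau(a,b)=-\sum_{\substack{a'<a\\ \kappa(a',a)=\kappa(a',b)}}\ \sum_{i\in\mathcal I}d_i(a',a)\,d_i(a',b).
$$

Note that $|\tau(a,b)|\le m(L+2)\le2^L$.

**Step 2: digits.** We choose the digits in stages $a=1,\dots,m$. At stage $a$, all $\tau(a,b)$ are already known. Independently for each $b>a$, do the following.

1. Let $d_*(a,b)$ be a uniform random sign, and put $\tau_0=\tau(a,b)$.
2. For $i=0,\dots,L-1$, let $d_i(a,b)$ be $0$ if $\tau_i$ is even, and a fresh uniform sign if $\tau_i$ is odd. Put $\tau_{i+1}=(\tau_i-d_i(a,b))/2$.
3. Put $d_L(a,b)=\tau_L$.

The integer $\tau_L$ satisfies $|\tau_L|\le(|\tau_0|+2^L-1)/2^L<2$, so it is a valid digit. Also $\sum_{i=0}^L2^id_i(a,b)=\tau(a,b)$. By (5), the rows of $Y$ are orthogonal.

Given the earlier stages, every digit except $d_L$ has mean zero. Hence $d_L$ has mean $\tau(a,b)/2^L$, and

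$$
\big|\mathbb E[\,d_i(a,b)\mid\text{stages before }a\,]\big|\le(L+2)/m^2\le1/m\qquad(i\in\mathcal I). \tag{6}
$$

**Step 3: inner products of columns.** For $a'<a$, the inner product of the columns $(a',e',i')$ and $(a,e,i)$ is $\varepsilon w_i+\rho$. Here $\varepsilon\in\{0,\pm1\}$ is the entry of the first column in row $a$, and

$$
\rho=\sum_{b\in B(a',e')\cap B(a,e)}d_{i'}(a',b)\,d_i(a,b).
$$

Condition on the stages before $a$. By (4), $\rho$ is then a sum of at most $6t$ independent terms in $[-1,1]$. By (6), its mean has modulus at most $1$.

Put $h=8\sqrt{t\log m}$. Hoeffding's inequality gives $\Pr(|\rho|>h+1)\le2m^{-5}$. There are at most $m^3(L+2)^2$ pairs of columns. So with probability at least $1/2$, we have $|\rho|\le h+1$ for all such pairs. Call $Y$ *good* in this case.

The digits $d_*(a,b)$ are independent uniform signs and are entries of $Y$. Any one matrix therefore occurs with probability at most $2^{-\binom m2}$, and there are at least $2^{\binom m2-1}$ good matrices.

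**Step 4: equal row norms.** We have

$$
\|\boldsymbol y_b\|^2=g\sum_{i=0}^L4^i+\nu_b,\qquad 0\le\nu_b\le m(L+2)\le4^L .
$$

For each $b$, append $3(L+1)$ columns that vanish outside row $b$. Give them entries in $\{0,1,2,4,\dots,2^L\}$ whose squares sum to $4^L-\nu_b$. The base-four expansion of this number provides such entries. Finally append $I_m$.

The result $X$ is an $R$-frame with $R=g\sum_{i=0}^L4^i+4^L+1\le m^8$. Its length is

$$
mg(L+2)+3m(L+1)+m\le16mg\log m .
$$

Its Gram matrix contains $Y$ as a submatrix, so distinct good $Y$ give distinct Gram matrices.

**Step 5: values.** Fix a column of $X$, and consider its inner products with all columns. Set aside the column itself and, if it is $(a,e,i)$, the other columns $(a,e,i')$. This removes at most $L+2$ entries. Every remaining inner product has the form

$$
\varepsilon2^j+\rho,\qquad\varepsilon\in\{0,\pm1\},\quad0\le j\le2L,\quad\rho\in\mathbb Z,\quad|\rho|\le h+1 .
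$$

For two columns of $Y$ with different first indices, this is Step 3. In all other cases the supports share at most one row, and we may take $\rho=0$.

Hence a row of $U_X$ takes at most $(4L+3)(2h+3)+L+2$ values. For large $m$, this is at most $200\sqrt t\,\log^{3/2}m$. ∎

## 6 Complexity of Discrete Fourier Transforms on $\mathcal G$

We now combine the constructions with Section 4, and then give a condition that restores (1).

### 6.1 Lower Bounds

**Theorem 12.** *For all large $n$, each of the following holds for some rational symmetric orthogonal $n\times n$ matrix $U$.*

- (i) *The off-diagonal entries lie in $\{0,\pm\alpha\}$ for some $\alpha$, and $\mathrm{lin}(U)\ge cn^{8/7}/\log^{15/7}n$.*
- (ii) *The off-diagonal entries lie in $\{0,\pm\alpha,\pm2\alpha\}$ for some $\alpha$, and $\mathrm{lin}(U)\ge cn^{4/3}/\log^2n$.*
- (iii) *For any given real $s$ with $\log^{9/4}n\le s\le\sqrt n$, each row takes at most $s$ values, and $\mathrm{lin}(U)\ge c(ns)^{4/3}/\log^{13/3}n$.*

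*In cases* (i) *and* (ii)*, the rows of $U$ form orthonormal bases of spoc at most $3$ and $5$ respectively.*

*Proof.* Parts (i) and (ii) follow by applying Lemma 4 to Propositions 9 and 6.

For (iii), put

$$
n'=\frac n{32\log n},\qquad s'=\frac s{200\log^{3/2}n},\qquad m=\big\lfloor(n's')^{2/3}\big\rfloor,\qquad g=\big\lceil(n'/s'^2)^{1/3}\big\rceil .
$$

Since $s'^2\le n'$, we have $m\le n$ and $g\le2(n'/s'^2)^{1/3}$. It follows that

$$
mg\le2n',\qquad s'^2/8\le m/g^2\le s'^2 .
$$

Also $s'\ge(\log n)^{3/4}/200$, so $m/g^2\ge\log m$ for large $n$.

Proposition 11 now gives frames of length at most $n$ whose reflections have at most $s$ values per row. Pad them to length $n$. The bound on the values persists, because Step 5 already counts the value $0$. Apply Lemma 4 with

$$
B=\binom m2-1\ge c\,(ns)^{4/3}/\log^{10/3}n .
$$

This gives (iii). ∎

**Theorem 13.** *There are absolute constants $c>0$ and $M_0$ with the following property. Let $\mathcal G_{J\to J_0}$ be any coarse-grained chain with $M=N-N_{J-1}\ge M_0$. In each case below, the chain has a real global orthonormal basis with the stated spoc, for which both $\mathrm{flop}^*(\mathrm{DFT}_{\mathcal G})$ and $\mathrm{flop}^*(\mathrm{ADFT}_{\mathcal G})$ satisfy the stated lower bound.*

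| Case | Spoc at most | Cost at least |
|---|---|---|
| (i) | $4$ | $cM^{8/7}/\log^{15/7}M$ |
| (ii) | $6$ | $cM^{4/3}/\log^2M$ |
| (iii) | any given $s\in[6,\sqrt M\,]$ | $c(Ms)^{4/3}/\log^5M$ |

*Proof.* Let $n=\lceil M/2\rceil$. The matrices in Theorem 12(i) and (ii) have at most two and three non-zero absolute values per row, respectively. Proposition 5 gives cases (i) and (ii), since the loss of $n$ operations is of lower order.

For (iii), note that $s/2\le\sqrt n$. If $s/2\ge\log^{9/4}n$, apply Theorem 12(iii) with $s/2$ and then Proposition 5. Otherwise $s^{4/3}=\mathcal O(\log^3M)$, and the basis from case (ii) suffices. ∎

Suppose that $N_{J-1}\le(1-\delta)N$ for a fixed $\delta>0$, so that $M\ge\delta N$. Applying case (iii) with $\min\{s,\sqrt M\}$ gives the bound stated in the abstract. The right side of (1) is $\mathcal O(Ns)$. Thus (1) fails by a factor of at least $N^{1/3-o(1)}$ at spoc six, and by a factor of at least $N^{1/2-o(1)}$ at spoc $\sqrt N$. Direct evaluation costs $\mathcal O(N^2)$, so the worst-case cost is $N^{2-o(1)}$ for every $s\ge\sqrt N$.

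**Remark.** Each of these bases is the Laplacian eigenbasis of some weighted graph on $V$. For small $\epsilon>0$, the matrix $\sum_{\ell\ge2}(1+\epsilon\ell)\boldsymbol u_\ell\boldsymbol u_\ell^\top$ has zero row sums, simple spectrum, and off-diagonal entries close to $-1/N$. The lower bounds therefore also apply to the usual graph Fourier transform.

### 6.2 A Condition for Fast Transforms

The spoc counts the non-zero level sets of a vector. To bound the cost, one also needs the level sets of different vectors to fit together.

**Proposition 14.** *Suppose that $V$ can be ordered so that every set $\{v:\boldsymbol u_\ell(v)=\alpha\}$ with $\alpha\ne0$ is an interval. Then the DFT and the ADFT each cost at most $N+3\sum_\ell\mathrm{spoc}(\boldsymbol u_\ell)$ operations.*

*Proof.* For the DFT, first form the prefix sums of $\boldsymbol f$. Each non-zero level set then needs one subtraction, one multiplication and one addition.

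For the ADFT, start from a zero array. For each level set $\{i,\dots,j\}$ of $\boldsymbol u_\ell$ with value $\alpha\neq0$, compute $c_\ell\alpha$. Add it at position $i$ and, if $j<N$, subtract it at position $j+1$. The prefix sums of the array are the output. ∎

The Haar transform of Zheng et al. (2022, Section 5.3) factors into one transform on the children of each cluster, with the constant coefficient passed to the next level. Apart from the constant vector, each vector of such a factor takes one value on a single child and another on all later children. Proposition 14 applies to each factor and gives total cost $\mathcal O(\sum_jN_j)$. This is linear when the level sizes decrease geometrically.

## 7 Toy Example to Illustrate the Construction

Take $V=\{1,\dots,8\}$ with the balanced binary chain, so that $M=4$. All four pairs $\{1,2\},\dots,\{7,8\}$ can be used in the embedding of Section 4.2. Start from the $3$-frame

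$$
X=\begin{bmatrix}1&1&1&0\\1&-1&0&1\end{bmatrix},\qquad
U_X=\frac13\begin{bmatrix}-1&0&-2&-2\\0&-1&-2&2\\-2&-2&1&0\\-2&2&0&1\end{bmatrix}.
$$

Keep the Haar vectors $\boldsymbol u_1,\dots,\boldsymbol u_4$ and mix the four finest ones by $U_X$:

$$
\begin{bmatrix}\boldsymbol u_5\\\boldsymbol u_6\\\boldsymbol u_7\\\boldsymbol u_8\end{bmatrix}
=\frac1{3\sqrt2}\begin{bmatrix}
-1&1&0&0&-2&2&-2&2\\
0&0&-1&1&-2&2&2&-2\\
-2&2&-2&2&1&-1&0&0\\
-2&2&2&-2&0&0&1&-1\end{bmatrix}.
$$

This is a global orthonormal basis of spoc four. The level sets of $\boldsymbol u_5$ and $\boldsymbol u_6$ include $\{5,7\}$, $\{7,6\}$, $\{6,8\}$ and $\{8,5\}$. None of them is a cluster. They also form a cycle, so no ordering of $V$ makes all four into intervals. The sums over such sets are the operations missing from the argument for (1).

## 8 Discussion

Low spoc does not force a fast Fourier transform, even for an orthonormal basis adapted to a chain. Three questions remain open.

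**The exact exponent.** The worst-case cost is determined up to logarithms for $s\ge\sqrt N$. For fixed $s\ge6$, we have shown only that its exponent lies between $4/3$ and $2$. The matrix $U_X$ can be applied in time proportional to $n$ plus the number of non-zero entries of $X$. Our bounds are therefore sharp up to logarithms for the families of Sections 5.1 and 5.3, and a larger exponent would need different bases.

**The smallest spoc.** We obtain a polynomial gap at spoc three without a chain, and at spoc four on a chain. We do not know whether such a gap occurs at spoc two, a class that contains all normalized Hadamard matrices, or at spoc three on a chain.

**Explicit bases.** Lemma 4 proves that a hard basis exists but does not identify one. A deterministic polynomial-time construction would give a superlinear lower bound for unrestricted linear circuits computing an explicit matrix with small rational entries, which is a long-standing problem.

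## References

N. Ailon. A lower bound for Fourier transform computation in a linear model over 2×2 unitary gates using matrix entropy. *Chicago J. Theoret. Comput. Sci.*, 2013.

J. Alperin-Sheriff and C. Peikert. Faster bootstrapping with polynomial error. In *CRYPTO*, 2014.

F. Belardo, S. M. Cioabă, J. H. Koolen and J. Wang. Open problems in the spectral theory of signed graphs. *Art Discrete Appl. Math.*, 1:P2.10, 2018.

P. Burchard. The fast tree transform. arXiv:2611.10466, 2026.

P. G. Casazza, R. G. Lynch, J. C. Tremain and L. M. Woodland. Integer frames. arXiv:1307.4328, 2013.

C. K. Chui, F. Filbir and H. N. Mhaskar. Representation of functions on big data: graphs and trees. *Appl. Comput. Harmon. Anal.*, 38, 2015.

D. Davis. Counting partial Hadamard matrices in the cubic regime. arXiv:2603.30013, 2026.

W. de Launey and D. A. Levin. A Fourier-analytic approach to counting partial Hadamard matrices. *Cryptogr. Commun.*, 2, 2010.

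Z. Fang and X. Zhuang. Direction-adaptive Haar framelets on graphs. arXiv:2611.36924, 2026.

A. Ferber, V. Jain and Y. Zhao. On the number of Hadamard matrices via anti-concentration. arXiv:1808.07222, 2018.

M. Fickus, D. G. Mixon and J. Jasper. Equiangular tight frames from hyperovals. arXiv:1602.05557, 2016.

M. Fickus, D. G. Mixon and J. C. Tremain. Steiner equiangular tight frames. *Linear Algebra Appl.*, 436, 2012.

P. Frankl and R. M. Wilson. Intersection theorems with geometric consequences. *Combinatorica*, 1:357–368, 1981.

M. Gavish, B. Nadler and R. R. Coifman. Multiscale wavelets on trees, graphs and high dimensional data. In *ICML*, 2010.

M. Girardi and W. Sweldens. A new class of unbalanced Haar wavelets that form an unconditional basis for $L_p$ on general measure spaces. *J. Fourier Anal. Appl.*, 3, 1997.

J.-M. Goethals and J. J. Seidel. Strongly regular graphs derived from combinatorial designs. *Canad. J. Math.*, 22, 1970.

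W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

S. Jukna and I. Sergeev. Complexity of linear Boolean operators. *Found. Trends Theor. Comput. Sci.*, 9, 2013.

M. Li, Z. Ma, Y. G. Wang and X. Zhuang. Fast Haar transforms for graph neural networks. *Neural Networks*, 128, 2020.

D. Micciancio and C. Peikert. Trapdoors for lattices: simpler, tighter, faster, smaller. In *EUROCRYPT*, 2012.

J. Morgenstern. Note on a lower bound on the linear complexity of the fast Fourier transform. *J. ACM*, 20, 1973.

OpenAI. An explicit power saving for the exact discrete Fourier transform. Preprint, github.com/openai/math, 2026.

F. Ramezani. Some regular signed graphs with only two distinct eigenvalues. arXiv:1909.06817, 2019.

L. Rónyai, L. Babai and M. K. Ganapathy. On the number of zero-patterns of a sequence of polynomials. *J. Amer. Math. Soc.*, 14, 2001.

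J. E. Savage. An algorithm for the computation of linear forms. *SIAM J. Comput.*, 3, 1974.

X. Zheng, B. Zhou, Y. G. Wang and X. Zhuang. Decimated framelet system on graphs and fast $\mathcal G$-framelet transforms. *J. Mach. Learn. Res.*, 23, 2022. arXiv:2012.06922.
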